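\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of Comparison for Stochastic\\ Hamilton--Jacobi--Bellman Equations with Jumps}
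\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang and Meng state that the value function of a recursive control problem with random coefficients and finite jump intensity is a stochastic viscosity solution of its Hamilton--Jacobi--Bellman equation, and the only one if the diffusion coefficient is deterministic. We show that both statements need correction, and give a short proof of corrected versions in which the diffusion coefficient may be random, controlled and degenerate. The dynamics are Lipschitz, the control set is compact, and test functions are constrained only from the contact time on. Uniqueness holds among fields that are continuous in space, have no predictable jumps and obey a deterministic polynomial bound. Existence holds when tangency is measured by a sublinear expectation, which is the ordinary one if the generator does not involve the martingale integrands. The comparison proof smooths the value function by a soft maximum and iterates a one-step estimate. It needs no PDE regularity theory and no approximation of the noise.
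\end{abstract}

\section{Introduction}

When the coefficients of a control problem are random, its value function $V$ is a random field, and dynamic programming leads to a backward stochastic Hamilton--Jacobi--Bellman (HJB) equation. Jumps make this equation nonlocal. A recursive cost, given by a backward stochastic differential equation (BSDE), makes it nonlinear in the martingale integrands as well.

Such equations have been studied through Sobolev solutions and through viscosity solutions. Peng \cite{P92} introduced them and obtained Sobolev solutions for uncontrolled diffusion coefficients, and Meng, Dong, Shen and Tang \cite{MDST} treated jumps. On the viscosity side, Li and Peng \cite{LP} considered jumps with deterministic coefficients. Qiu \cite{Q18} defined viscosity solutions for random coefficients by means of semimartingale test functions, and Qiu and Zhang \cite{QZ} extended the definition to games with recursive costs.

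Liang and Meng \cite{LM} combine random coefficients, jumps and recursive costs. Their Theorems 5.7 and 5.14 assert that $V$ is a viscosity solution, and that the solution is unique if the diffusion coefficient $\sigma$ is deterministic. Their argument uses classical solutions of backward stochastic PDEs, a reflected BSDE, a finite-dimensional projection of the noise, and classical solvability of fully nonlinear integro-differential equations. More recently Qiu \cite{Q26} proved uniqueness for random degenerate $\sigma$, in the case of Brownian noise and additive costs, with pathwise tangency and weaker spatial regularity than we assume. He obtains lower barriers from a weak semimartingale decomposition of shaken value functions and a regularization of its finite-variation part. Upper barriers are built separately along trajectories.

The two theorems of \cite{LM} are false as printed. Appendix~\ref{app} contains three counterexamples, which we address as follows.
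\begin{enumerate}
\item Existence fails for the generator $f=z$. As in \cite{EKTZ,QZ}, we measure tangency by a sublinear expectation with a parameter $L\ge0$. The tangency of \cite{LM} is the case $L=0$. We prove uniqueness for \emph{every} $L\ge0$. We prove existence once $L$ dominates the Lipschitz constants of $f$ in the martingale integrands.
\item Uniqueness fails if solutions may jump at predictable times. We exclude such jumps.
\item Uniqueness fails if solutions have a random bound of order $|x|^p$ while test functions have a deterministic one. We use deterministic bounds for both. Corollary~\ref{cor} recovers the random bounds of \cite{LM} when test functions of order $|x|^{p+2}$ are admitted, as they are in the proof given there.
\end{enumerate}
We also impose the bounds on a test function only from the contact time on (Remark~\ref{rem}). In this setting Theorems~\ref{thm:ex} and~\ref{thm:comp} give existence and uniqueness without assuming that $\sigma$ is deterministic. No result of \cite{LM} or \cite{Q26} is used.

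The comparison proof has three ideas. First, we shake the coefficients, following Krylov \cite{Kr} and, for random coefficients, Qiu \cite{Q26}. The usual next step is to average the translates of the shaken value function, which requires a concavity assumption on the generator, as in Bouchard and Nutz \cite{BN}. We take their soft maximum instead. It\^o's formula then produces a variance term that absorbs the lack of concavity. Second, we never decompose the smoothed field as a semimartingale. On a short time interval we replace it by the conditional expectation of its final value, and correct this by a scalar BSDE and an explicit barrier. The errors are then summed, as in the analysis of monotone schemes \cite{BS,Kr}. Third, because $\sigma$ may be random, freezing a control gives another problem of the same kind. The bound for subsolutions therefore follows from the bound for supersolutions by a change of sign.

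Section~\ref{s2} fixes the setting. Section~\ref{s3} proves the dynamic programming principle, and Section~\ref{s4} states the equation. Section~\ref{s5} defines viscosity solutions and proves existence. Section~\ref{s6} proves comparison and uniqueness.

\section{Preliminaries and Notation}\label{s2}

\subsection{The Noise}

Fix $T>0$ and $p\ge2$. The filtration $(\mathcal F_t)_{t\le T}$ is the augmented filtration of a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure $\mu$ with intensity $dt\,\nu(de)$ on $[0,T]\times E$, where $\nu(E)<\infty$. We write $\tilde\mu$ for the compensated measure, $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, $\E_\tau=\E[\,\cdot\mid\mathcal F_\tau]$, and $\jb x=(1+|x|^2)^{1/2}$. The letters $\tau,\hat\tau,\theta$ denote stopping times with values in $[0,T]$.

An \emph{It\^o process} with predictable characteristics $(a,Z,K)$ satisfies
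\[
-dY_t=a_t\,dt-Z_t\,dW_t-\int_EK_t(e)\,\tilde\mu(dt,de).
\]
We call $a$ its \emph{drift}; note the sign. The process is \emph{square integrable} if its initial value, $\int|a|\,dt$ and $(\int(|Z|^2+\|K\|_\nu^2)\,dt)^{1/2}$ lie in $L^2$. Since $K$ describes the jumps, $|Y|\le c$ implies $|K|\le2c$ almost everywhere.

Every square integrable martingale is an It\^o process \cite{TL}. Taking coordinates extends this to martingales in a separable Hilbert space. It\^o processes are \emph{quasi-left-continuous}: they do not jump at predictable times or, equivalently, they are a.s.\ continuous along increasing sequences of stopping times.

\subsection{The Control Problem}

Controls are predictable processes with values in a compact metric space $U$. Given a control $u$ and $\xi\in L^{p^2}(\mathcal F_\tau;\R^n)$, the state solves
\[
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t+\int_Eg(t,e,X_{t-},u_t)\,\tilde\mu(dt,de),\qquad X_\tau=\xi .
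\]
The cost is specified by a generator $f(t,x,u,y,z,k)$, a terminal cost $h(x)$ and a deterministic weight $l(t,e)$. Put $\ell_tK=\int_EK(e)l(t,e)\,\nu(de)$.

\begin{assumption}\label{ass}
The functions $b,\sigma,g,f$ are predictable and continuous in $u$, and $h$ is $\mathcal F_T$-measurable. For a constant $C$ and a function $\rho\in\bigcap_{q<\infty}L^q(\nu)$, the following hold uniformly in the remaining variables.
\begin{enumerate}
\item[(i)] $|b|+|\sigma|\le C\jb x$ and $|g|\le\rho(e)\jb x$. As functions of $x$, $b$ and $\sigma$ are $C$-Lipschitz and $g$ is $\rho(e)$-Lipschitz.
\item[(ii)] $|f(t,x,u,0,0,0)|+|h(x)|\le C\jb x^p$. Replacing $x$ by $x'$ changes $f$ and $h$ by at most $C(\jb x+\jb{x'})^{p-1}|x-x'|$.
\item[(iii)] $f$ is Lipschitz in $y,z,k$ with constants $L_y,L_z,L_k$, and nondecreasing in $k$. Moreover $l\ge0$ and $\sup_t\|l(t,\cdot)\|_\nu<\infty$.
\end{enumerate}
\end{assumption}

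This assumption is in force throughout. It covers the setting of \cite{LM}, where predictability of the controls and the $L^2(\nu)$ bound on $l$ are tacit: they are needed for the jump integral to make sense and for the BSDE to be Lipschitz. We set
\[
L_0=\max\{L_z,\ L_k\sup\nolimits_t\|l(t,\cdot)\|_\nu\}.
\]

A \emph{driver} is a predictable function $f^\circ(t,y,z,k)$ that satisfies (iii) and has $\int|f^\circ(t,0,0,0)|\,dt\in L^2$. For an It\^o process $Y$ write $f^\circ[Y]=f^\circ(t,Y_{t-},Z_t,\ell_tK_t)$. For each $\Xi\in L^2(\mathcal F_\theta)$ there is a unique square integrable $Y$ with drift $f^\circ[Y]$ and $Y_\theta=\Xi$ \cite{TL,BBP}. (Adding $\int_0^tf^\circ(s,0,0,0)\,ds$ to $Y_t$ reduces our integrability condition to the usual one.)

For $f^\circ=f(t,X_t,u_t,\cdot)$ we denote $Y_\tau$ by $G^u_{\tau,\theta}[\Xi]$. This is Peng's backward semigroup \cite{P97}. The cost and the value are
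\[
J(\tau,\xi;u)=G^u_{\tau,T}[h(X_T)],\qquad \mathbb V(\tau,\xi)=\essinf_uJ(\tau,\xi;u).
\]

\subsection{Linearization and Sublinear Expectations}

We recall some standard facts about BSDEs; see \cite{QS}. For $L\ge0$, let $\cQ_L$ consist of the probability measures whose density process $\Pi$ is the stochastic exponential of $\int\vartheta\,dW+\iint c\,d\tilde\mu$, where $\vartheta,c$ are predictable, $|\vartheta|\le L$, $c\ge0$ and $\|c\|_\nu\le L$. Thus $\cQ_0=\{\mathbb P\}$, and
\begin{equation}\label{dens}
\E_\tau|\Pi_\theta/\Pi_\tau-1|^2\le e^{2L^2\Delta}-1\qquad\text{if }\tau\le\theta\le\tau+\Delta .
\end{equation}
The operator $\cE_\tau[\Xi]=\esssup_{Q\in\cQ_L}\E^Q_\tau[\Xi]$ gives the solution of the BSDE with drift $L(|Z|+\|K^+\|_\nu)$. It is monotone, sublinear and Lipschitz on $L^2$, and has the tower property. It commutes with adding $\mathcal F_\tau$-measurable variables and with multiplying by $\mathcal F_\tau$-measurable indicators.

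Let $Y^1,Y^2$ be square integrable It\^o processes on $[\tau,\theta]$ with drifts $f^\circ[Y^i]+r^i$. Writing $f^\circ[Y^1]-f^\circ[Y^2]$ with difference quotients and applying Girsanov's theorem gives
\begin{equation}\label{lin}
Y^1_\tau-Y^2_\tau=\E^Q_\tau\Big[\Gamma_\theta(Y^1_\theta-Y^2_\theta)+\int_\tau^\theta\Gamma_t(r^1_t-r^2_t)\,dt\Big]
\end{equation}
for some $Q\in\cQ_{L_0}$ and some positive adapted $\Gamma$ with $|\log\Gamma_t|\le L_y(t-\tau)$.

\section{Estimates and the Dynamic Programming Principle}\label{s3}

For states $X,X'$ that use the same control and start from $\xi,\xi'$, the usual SDE estimates give, for every $q\ge2$,
\begin{gather*}
\E_\tau\sup_t\jb{X_t}^q\le C_q\jb\xi^q,\qquad \E_\tau\sup_t|X_t-X'_t|^q\le C_q|\xi-\xi'|^q,\\
\E_\tau\sup_{t\le\tau+\Delta}|X_t-\xi|^2\le C\Delta\jb\xi^2 .
\end{gather*}
Together with \eqref{dens}, \eqref{lin} and H\"older's inequality, they yield
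\begin{equation}\label{J}
|J(\tau,\xi;u)|\le C\jb\xi^p,\qquad |J(\tau,\xi;u)-J(\tau,\xi';u)|\le C(\jb\xi+\jb{\xi'})^{p-1}|\xi-\xi'| .
\end{equation}
Suppose that a second set of data satisfies Assumption~\ref{ass} and differs from $(b,\sigma,g,f,h)$ by at most $\eps\jb x^{p+1}$, with an extra factor $\rho(e)$ for $g$. By Gronwall's lemma the two states started from $(t,x)$ differ by at most $C_q\eps\jb x^{p+1}$ in conditional $L^q$. Hence \eqref{lin} shows that the two costs satisfy
\begin{equation}\label{stab}
|J(t,x;u)-J'(t,x;u)|\le C\eps\jb x^{2p}.
\end{equation}

\begin{definition}
The class $\cC$ consists of the adapted, c\`adl\`ag, quasi-left-continuous processes $w$ with values in $C(\R^n)$, under locally uniform convergence, such that $|w(t,x)|\le C\jb x^p$ for some constant $C$.
\end{definition}

\begin{proposition}\label{dpp}
There is $V\in\cC$ with $V(\tau,\xi)=\mathbb V(\tau,\xi)$ for all $(\tau,\xi)$. For every control $u$ and every $\theta\ge\tau$,
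\begin{equation}\label{DPP}
V(\tau,\xi)\le G^u_{\tau,\theta}[V(\theta,X_\theta)]\le J(\tau,\xi;u).
\end{equation}
For each $\eps>0$, some control satisfies $J(\tau,\xi;u)\le V(\tau,\xi)+\eps$ a.s.
\end{proposition}

\begin{proof}
By uniqueness for the SDE and the BSDE, the cost is local: two triples $(\tau,\xi,u)$ have the same cost on any event, known at the starting time, on which they agree. The essential infimum is the infimum along a sequence of controls. Selecting at time $\tau$ the first one that is $\eps$-optimal proves the last assertion.

We have $J(\tau,\xi;u)=G^u_{\tau,\theta}[J(\theta,X_\theta;u)]$, and by \eqref{lin} the map $G^u_{\tau,\theta}$ is monotone and Lipschitz for the $L^\infty$ distance. This gives the second inequality of \eqref{DPP} for $\mathbb V$. Switching at $\theta$ to an $\eps$-optimal control gives the first.

The family $\mathbb V$ inherits \eqref{J}. Apply \eqref{lin} with $Y^2=0$ to the middle term of \eqref{DPP}, for nearly optimal $u$. By \eqref{dens} and the state estimates,
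\[
|\mathbb V(\tau,x)-\E_\tau\mathbb V(\theta,x)|\le C\sqrt\Delta\,\jb x^p\qquad\text{if }\tau\le\theta\le\tau+\Delta .
\]
Let $t^+$ be the first multiple of $2^{-j}T$ after $t$, with $T^+=T$. For rational $x$, let $V_j(\cdot,x)$ be the c\`adl\`ag version of $t\mapsto\E_t\mathbb V(t^+,x)$. At every stopping time it is within $C2^{-j/2}\jb x^p$ of $\mathbb V$. So $V_j(\cdot,x)$ converges uniformly to a c\`adl\`ag process with $V(\tau,x)=\mathbb V(\tau,x)$. The predictable jumps of $V_j(\cdot,x)$ occur on the grid and are $O(2^{-j/2})$, so the limit has none. Finally, \eqref{J} extends $V$ to all $x$, and with locality it extends the identity to random $\xi$.
\end{proof}

\section{The Stochastic HJB Equation with Jumps}\label{s4}

Let $\varphi$ be a random field such that $\varphi(\cdot,x)$ is an It\^o process with characteristics $(\alpha,\beta,\gamma)(\cdot,x)$ for each $x$. For $u\in U$ define
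\begin{align*}
H^u[\varphi](t,x)={}&b\cdot D\varphi+\tfrac12\Tr(\sigma\sigma^\top D^2\varphi)+\Tr(\sigma^\top D\beta)\\
&+\int_E\big[(\varphi+\gamma)(x+g)-(\varphi+\gamma)(x)-g\cdot D\varphi\big]\,d\nu\\
&+f\Big(t,x,u,\ \varphi,\ \beta+\sigma^\top D\varphi,\ \ell_t\big[(\varphi+\gamma)(x+g)-\varphi(x)\big]\Big),
\end{align*}
and put $F[\varphi]=\min_{u\in U}H^u[\varphi]$. The coefficients are evaluated at $(t,x,u)$, and $\varphi$ at time $t-$. The HJB equation of \cite{LM} reads
\begin{equation}\label{HJB}
\alpha=F[\varphi],\qquad\varphi(T,\cdot)=h .
\end{equation}

The It\^o--Wentzell formula says that, along a controlled state, $Y_t=\varphi(t,X_t)$ is an It\^o process with $Z=\beta+\sigma^\top D\varphi$ and $K=(\varphi+\gamma)(x+g)-\varphi(x)$ at $x=X_{t-}$. Its drift is
\begin{equation}\label{IW}
f^\circ[Y]+(\alpha-H^{u_t}[\varphi])(t,X_t),\qquad\text{where }f^\circ=f(t,X_t,u_t,\cdot).
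\end{equation}
Since $\nu$ is finite, for smooth fields this is the classical formula \cite[Section~3.3]{Ku} applied between jumps. Mollification in $x$ and dominated convergence extend it to the fields used below.

For a deterministic function $\psi$, the definition of $H^u$ gives
\begin{equation}\label{pert}
|H^u[\varphi+\psi]-H^u[\varphi]|\le C\big(|\psi|+\jb x|D\psi|+\jb x^2|D^2\psi|+\|\psi(x+g)\|_\nu\big).
\end{equation}

\section{Stochastic Viscosity Solutions and Existence}\label{s5}

\subsection{Test Functions and Tangency}

\begin{definition}\label{test}
A \emph{test function} on $[\tau,T]$ is a field $\varphi$ as in Section~\ref{s4} with the following properties for a.e.\ $(t,\omega)$ in that interval. As functions of $x$, $\varphi$ is $C^2$, $\alpha$ and $\beta$ are $C^1$, and $\gamma$ is continuous. For some constant $C$,
\[
|\varphi|+|\alpha|+|\beta|+\|\gamma\|_\nu+\jb x(|D\varphi|+|D\alpha|+|D\beta|)+\jb x^2|D^2\varphi|\le C\jb x^p .
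\]
\end{definition}

Since $\gamma$ is a jump of $\varphi$, we also have $|\gamma|\le2C\jb x^p$. Thus $H^u[\varphi](t,x)$ is continuous in $(x,u)$ and is $O(\jb x^p)$.

\begin{definition}
Fix $L\ge0$. Let $A\in\mathcal F_\tau$ have positive probability, and let $\xi\in L^{p^2}(\mathcal F_\tau;\R^n)$. A test function $\varphi$ on $[\tau,T]$ belongs to $\cG^-_w(\tau,\xi;A)$ if there is $\hat\tau\ge\tau$ such that, a.s.\ on $A$, we have $\hat\tau>\tau$, $\varphi(\tau,\xi)=w(\tau,\xi)$, and
\[
\E^Q_\tau\Big[\sup_y(\varphi-w)(\theta,y)\Big]\le0\qquad\text{for all }Q\in\cQ_L\text{ and }\tau\le\theta\le\hat\tau .
\]
We put $\cG^+_w=-\cG^-_{-w}$.
\end{definition}

\subsection{Definition of Solutions}

\begin{definition}\label{visc}
A field $w$ is an \emph{$L$-supersolution} of \eqref{HJB} if $w(T,\cdot)\ge h$ and the following holds. For every $\varphi\in\cG^-_w(\tau,\xi;A)$ there are random points $(s_j,x_j)$ such that, on $A$, $\tau<s_j\downarrow\tau$ a.s., $x_j\to\xi$ in probability, and
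\[
\limsup_j\E_\tau\big[(\alpha-F[\varphi])(s_j,x_j)\big]\ge0\quad\text{a.s.}
\]
For an \emph{$L$-subsolution} we require $w(T,\cdot)\le h$, and $\liminf\le0$ for $\varphi\in\cG^+_w(\tau,\xi;A)$. An \emph{$L$-solution} has both properties.
\end{definition}

Increasing $L$ shrinks $\cG_w^\pm$. So an $L$-supersolution is an $L'$-supersolution for all $L'\ge L$, and likewise for subsolutions.

\begin{remark}\label{rem}
For $L=0$ these are Definitions 5.1, 5.2 and 5.4 of \cite{LM}, except that there the bounds on a test function are written on all of $[0,T]$. Tangency and the viscosity inequality involve only $[\tau,T]$, and we impose nothing before $\tau$. This lets us add a bounded $\mathcal F_\tau$-measurable constant to a test function. The proof of \cite[Theorem~5.10]{LM} needs more freedom than this, since it adds the solution of a reflected BSDE whose integrands need not be bounded. We make no uniqueness claim if bounded characteristics are required before $\tau$ as well.
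\end{remark}

\subsection{Existence}

The argument is the usual one by backward semigroups, as in \cite{LP,QZ,LM}.

\begin{theorem}\label{thm:ex}
Under Assumption~\ref{ass}, $V$ is an $L$-solution of \eqref{HJB} for every $L\ge L_0$. In particular, it is a $0$-solution if $f$ does not depend on $(z,k)$.
\end{theorem}

\begin{proof}
Clearly $V(T,\cdot)=h$. Let $\varphi\in\cG^\pm_V(\tau,\xi;A)$, and work on $A$. Let $u^j$ be any controls, with states $X^j$ started from $(\tau,\xi)$, and put $\theta_j=\hat\tau\wedge(\tau+1/j)$. Integrands are set to zero after $T$. By \eqref{IW} and \eqref{lin}, there are $Q_j\in\cQ_L$ such that
\begin{equation}\label{exp}
\begin{aligned}
j\big(V(\tau,\xi)-G^{u^j}_{\tau,\theta_j}[V(\theta_j,X^j_{\theta_j})]\big)
={}&j\,\E^{Q_j}_\tau\big[(\varphi-V)(\theta_j,X^j_{\theta_j})\big]\\
&+j\,\E_\tau\int_\tau^{\tau+1/j}(\alpha-H^{u^j_t}[\varphi])(t,X^j_t)\,dt+o(1),
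\end{aligned}
\end{equation}
where $o(1)\to0$ in probability. To drop $\Gamma$ from the first term we used $j|\Gamma-1|\le C$ and $(\varphi-V)(\theta_j,X^j_{\theta_j})\to0$. In the integral we used \eqref{dens}, $\Gamma\to1$, and the fact that $\theta_j=\tau+1/j$ for large $j$. The moment bounds on $X^j$ justify both limits.

If $\varphi\in\cG^-_V$, take $u^j$ to be $j^{-2}$-optimal. The left side of \eqref{exp} tends to zero by \eqref{DPP}, and the first term on the right is nonpositive. Since $F\le H^u$,
\begin{equation}\label{avg}
j\,\E_\tau\int_\tau^{\tau+1/j}(\alpha-F[\varphi])(t,X^j_t)\,dt\ge o(1).
\end{equation}

If $\varphi\in\cG^+_V$, the left side of \eqref{exp} is nonpositive and the first term on the right is nonnegative. We obtain the reverse of \eqref{avg} by choosing $u^j$ with
\[
\E\int_\tau^T(H^{u^j_t}[\varphi]-F[\varphi])(t,X^j_t)\,dt\le j^{-2}.
\]
To find such a control, take a time grid starting at $\tau$. On each cell let $u_t$ be a predictable minimizer of $H^u[\varphi](t,x)$, where $x$ is the state at the beginning of the cell. The expectation tends to zero with the mesh, by continuity in $(x,u)$ and uniform integrability.

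It remains to pass from averages to points. For $\varphi\in\cG^\pm_V$ and $0<t<1$, let $a_j(t)$ be a jointly measurable version of $\pm\E_\tau[(\alpha-F[\varphi])(\tau+t/j,X^j_{\tau+t/j})]$. Then $|a_j|\le C\jb\xi^p$ and $\liminf_j\int_0^1a_j\,dt\le0$ a.s. Draw independent uniform variables $t_j\in(0,1)$ on an auxiliary space. For fixed $\omega$, the variable $\liminf_ja_j(t_j)$ is a.s.\ constant by the zero--one law, and this constant is nonpositive by Fatou's lemma. By Fubini's theorem, one deterministic sequence $(t_j)$ works for almost all $\omega\in A$. Take $s_j=(\tau+t_j/j)\wedge T$ and $x_j=X^j_{s_j}$, reordered so that $s_j$ decreases.
\end{proof}

\section{Comparison and Uniqueness}\label{s6}

Until the last step of the proof of Theorem~\ref{thm:comp}, $w\in\cC$ is an $L$-supersolution, and we may assume $L\ge L_0$. Fix $R\ge1$ and $0<\delta\le1$. Constants $C$ depend on neither parameter, constants $C_R$ may depend on $R$, and constants $C_*$ may depend on both.

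\subsection{Smoothing by a Soft Maximum}

Let $\chi(x)=\min\{1,(2-|x|/R)^+\}$. The \emph{truncated problem} has dynamics $\chi b,\chi\sigma,\chi g$, and its costs are $f$ and $h$ evaluated at $\chi(x)x$. Its data agree with the original data for $|x|\le R$.

The \emph{shaken problem} has controls $(u,v)\in U\times\{|v|\le\delta\}$. Its dynamics and generator are the truncated ones evaluated at $x-v$, and its terminal cost is the truncated one. Both problems satisfy Assumption~\ref{ass}, uniformly in $R$ and $\delta$. By \eqref{stab}, the value function $\hat V\in\cC$ of the shaken problem satisfies
\begin{equation}\label{close}
|\hat V-V|\le C(\delta+1/R)\jb x^{2p}.
\end{equation}
A state started in $\{|x|\ge2R+1\}$ does not move, and its cost does not depend on $x$. So $\hat V(t,\cdot)$ is constant there. By \eqref{J}, it is therefore bounded by $C_R$ and $C_R$-Lipschitz on $\R^n$.

Take a smooth probability density $\kappa$ supported in $\{|v|\le\delta\}$, and define
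\[
\phi(t,x)=\delta\log\int e^{\hat V(t,x+v)/\delta}\,\kappa(v)\,dv .
\]
This number lies between the extreme values of $\hat V(t,x+v)$ over $|v|\le\delta$. Hence
\begin{equation}\label{phi}
|\phi-\hat V|\le C_R\delta,\qquad|\phi|\le C\jb x^p .
\end{equation}

Let $\HH$, with norm $\|\cdot\|$, be the direct sum of the constants and the Sobolev space of functions of a fixed order greater than $3+n/2$ that vanish for $|x|\ge2R+2$. It is a separable Hilbert space embedded in $C^3_b(\R^n)$. Spatial derivatives of the integral above can be put on $\kappa$. Therefore $\|\phi(t)\|\le C_*$ and $\|\phi(t)-\phi(s)\|\le C_*\sup_x|\hat V(t,x)-\hat V(s,x)|$. Since $\hat V$ is a.s.\ continuous at each fixed time,
\begin{equation}\label{cont}
t\mapsto\phi(t)\text{ is uniformly continuous in }L^4(\Omega;\HH).
\end{equation}

\begin{lemma}\label{soft}
Let $X$ and $G^u$ be the state and the semigroup of the truncated problem, started from $(s,x)$ with any control $u$. For $s\le s'\le T$,
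\[
\phi(s,x)\le G^u_{s,s'}[\phi(s',X_{s'})]+C_R\delta(s'-s).
\]
\end{lemma}

\begin{proof}
Let $f^\circ$ be the driver of $G^u$. Take finitely many points $v_i$ with $|v_i|\le\delta$, and weights $c_i>0$ of sum one. Let $Y^i$ have drift $f^\circ[Y^i]$ and terminal value $\hat V(s',X_{s'}+v_i)$. The process $X+v_i$ is the shaken state for the control $(u,v_i)$, and its driver is again $f^\circ$. So \eqref{DPP} gives $\hat V(s,x+v_i)\le Y^i_s$. By \eqref{lin}, any two of the $Y^i$ differ by at most $C_R\delta$. The same then holds for their jump integrands $K^i$.

The function $S(y)=\delta\log\sum_ic_ie^{y_i/\delta}$ is convex. Its partial derivatives $\pi_i$ are positive with sum one, and $\partial_{ij}S=(\pi_i1_{i=j}-\pi_i\pi_j)/\delta$. Write $Y=(Y^i)_i$ and $K=(K^i)_i$. By It\^o's formula, $\bar Y=S(Y)$ has integrands $\bar Z=\sum_i\pi_iZ^i$ and $\bar K=S(Y_-+K)-S(Y_-)$, and drift
\[
\bar a=\sum_i\pi_i\Big(f^\circ[Y^i]-\frac{|Z^i-\bar Z|^2}{2\delta}\Big)-\int_E\Big(\bar K-\sum_i\pi_iK^i\Big)d\nu .
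\]
The last integrand is nonnegative by convexity. Also $\bar Y$ lies between the smallest and the largest $Y^i$, and $\bar K$ between the smallest and the largest $K^i$. Hence
\[
f^\circ[Y^i]\le f^\circ[\bar Y]+C_R\delta+L_z|Z^i-\bar Z|
\le f^\circ[\bar Y]+C_R\delta+\frac{L_z^2\delta}2+\frac{|Z^i-\bar Z|^2}{2\delta}.
\]
Thus $\bar a\le f^\circ[\bar Y]+C_R\delta$, and \eqref{lin} gives
\[
S\big((\hat V(s,x+v_i))_i\big)\le\bar Y_s\le G^u_{s,s'}[\bar Y_{s'}]+C_R\delta(s'-s).
\]
Now let the measure with masses $c_i$ at $v_i$ converge weakly to $\kappa(v)\,dv$, and use bounded convergence.
\end{proof}

\subsection{Weak Comparison}

We first make the supersolution large at infinity. Put
\[
\bar w=w+\psi_R,\qquad\psi_R(t,x)=C_1e^{\lambda(T-t)}\frac{\jb x^{p+2}}{R^2+\jb x^2}.
\]
The function $\psi_R$ is a test function, and for it the right side of \eqref{pert} is at most $C\psi_R$. Take $\lambda$ equal to this $C$. Then subtracting $\psi_R$ from a test function does not increase $\alpha-F[\varphi]$. Since $\varphi\in\cG^-_{\bar w}$ implies $\varphi-\psi_R\in\cG^-_w$, the field $\bar w$ is an $L$-supersolution. By \eqref{phi} we can choose $C_1$, independently of $R$ and $\delta$, so that
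\begin{equation}\label{coer}
\bar w(t,x)\ge\max\{\jb x^p,\phi(t,x)\}\qquad\text{for }|x|\ge R .
\end{equation}

The next lemma is a version of the optimal stopping argument of \cite{EKTZ,Q18}. We find the stopping time as a maximal element, in the manner of Brezis and Browder \cite{BB}.

\begin{lemma}\label{weak}
Let $\varphi$ be bounded above and satisfy the conditions of Definition~\ref{test} everywhere on a deterministic interval $[s,s']$. Suppose that $\alpha\le F[\varphi]+r_t$ everywhere, where $r\ge0$ is bounded and predictable. Then $m_t=\sup_x(\varphi-\bar w)(t,x)$ satisfies
\[
\|m_s^+\|_{L^2}\le C\Big\|m_{s'}^++\int_s^{s'}r_t\,dt\Big\|_{L^2},
\]
where $C$ depends only on $L$, $L_y$ and $T$.
\end{lemma}

\begin{proof}
By \eqref{coer} the supremum is attained in a fixed ball. So $m$ is bounded, c\`adl\`ag and quasi-left-continuous. Fix $t_0\in[s,s']$ and $\eps>0$, and set
\[
\hat\tau=s'\wedge\inf\{t\ge t_0:m_t\le0\},\qquad I_t=\int_{t_0}^t(r+L_ym^++\eps),\qquad\Psi=m+I .
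\]
Consider the stopping times $\tau\in[t_0,\hat\tau]$ with $\Psi_{t_0}\le\cE_{t_0}[\Psi_\tau]$. This set contains $t_0$, and by quasi-left-continuity it is closed under increasing limits. The essential supremum of a chain is such a limit, so the set has a maximal element $\tau$. It satisfies
\begin{equation}\label{stop}
\cE_\tau[\Psi_\theta]\le\Psi_\tau\qquad\text{for }\tau\le\theta\le\hat\tau .
\end{equation}
Otherwise, replacing $\tau$ by $\theta$ on the event where \eqref{stop} fails would give a larger element, by the tower property.

Suppose that $A=\{\tau<\hat\tau\}$ has positive probability. Let $\xi$ be an $\mathcal F_\tau$-measurable maximizer of $(\varphi-\bar w)(\tau,\cdot)$, and put $\tilde\varphi=\varphi+I-\Psi_\tau$. On $A$ we have $m_\tau>0$, so for all $x$ and $\tau<t\le s'$,
\[
(\tilde\alpha-F[\tilde\varphi])(t,x)\le-\eps+L_y(m_\tau-m^+_{t-}+I_t-I_\tau).
\]
The right side is bounded and tends to $-\eps$ as $t\downarrow\tau$. After $s'$, continue $\tilde\varphi$ as $\tilde\varphi(s',x)+(e^{c(t-s')}-1)\jb x^p$, with $c$ so large that the left side is negative there. Since $\sup_x(\tilde\varphi-\bar w)=\Psi-\Psi_\tau$ up to time $s'$, \eqref{stop} says that $\tilde\varphi\in\cG^-_{\bar w}(\tau,\xi;A)$. This contradicts Definition~\ref{visc}.

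Hence $\tau=\hat\tau$. As $m_{\hat\tau}\le m^+_{s'}$, we get $m^+_{t_0}\le\cE_{t_0}[m^+_{s'}+I_{s'}]$. Let $\eps\to0$, take $L^2$ norms, and apply Gronwall's lemma in $t_0$.
\end{proof}

\subsection{One Time Step}

Let $\Theta_t=\sup_x(\phi-\bar w)^+(t,x)$. By \eqref{coer}, only the points $|x|\le R$ matter, and $\Theta$ is bounded.

Fix $0<\eta\le1$ and an interval $[s,s']$ of length $\Delta$. The constants below do not depend on these choices. On $[s,s']$ consider the $\HH$-valued martingale $M_t=\E_t[\phi(s')]$, with integrands $(\beta,\gamma)$. Both $\|M\|$ and $\|\gamma\|$ are bounded by $C_*$. By the Burkholder--Davis--Gundy inequality,
\begin{equation}\label{bdg}
\Big\|\int_s^{s'}\|\beta_t\|^2dt\Big\|_{L^2}\le C\|\phi(s')-\phi(s)\|^2_{L^4(\Omega;\HH)} .
\end{equation}

\begin{lemma}\label{step}
There is a constant $C_*$ such that, if $\Delta\le\eta/C_*$, then
\[
\Theta_s\le e^{L_y\Delta}\,\cE_s\Big[\Theta_{s'}+2\int_s^{s'}r_t\,dt\Big]+C_R\delta\Delta,
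\qquad r_t=C_*\Big(\eta+\frac\Delta\eta\big(1+\|\beta_t\|^2\big)\Big).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Two barriers.} Fix $x_0$ with $|x_0|\le R$, and put
\[
\zeta(x)=|x-x_0|^2\jb{x-x_0}^{p-2},\qquad B(t,x)=\eta\,\frac{s'-t}{\Delta}\,\zeta(x).
\]
Then $\zeta\ge\max\{|x-x_0|^2,|x-x_0|^p\}$ and $\jb x^p\le C_R(1+\zeta)$. For any real It\^o process $Y$ and any $u\in U$,
\begin{equation}\label{key}
\begin{aligned}
\big|H^u[M+Y\pm B](t,x)&-H^u[M+Y](t,x_0)\big|\\
&\le C_*\big(\eta+\zeta(x)+(1+\|\beta_t\|)|x-x_0|\big)\le r_t+\frac\eta\Delta\zeta(x).
\end{aligned}
\end{equation}
Indeed, by \eqref{pert}, removing $B$ costs at most $C_R\eta(1+\zeta)$. The process $Y$ only shifts the last three arguments of $f$, by amounts independent of $x$. The terms built from $M,\beta,\gamma$ are Lipschitz in $x$ with constant $C_*(1+\|\beta_t\|)$, because derivatives of elements of $\HH$ vanish outside a fixed ball. The explicit dependence of $f$ on $x$ contributes $C_R(|x-x_0|+\zeta)$. This proves the first inequality. The second follows from Young's inequality, once the constant in the statement is large enough. The same estimate holds for the truncated data.

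As a function of $(Y_{t-},Z_t,\ell_tK_t)$, the expression $F[M+Y](t,x_0)$ is a driver. Let $Y^\pm$ solve the scalar BSDEs with drifts $F[M+Y^\pm](t,x_0)\pm r_t$ and terminal values $Y^+_{s'}=0$ and $Y^-_{s'}=-\Theta_{s'}$. The fields
\[
\varphi^\pm=M+Y^\pm\pm B\qquad\text{have drifts}\qquad\alpha^\pm=F[M+Y^\pm](t,x_0)\pm\Big(r_t+\frac\eta\Delta\zeta\Big).
\]

\textbf{Step 2: The upper barrier.} Let $u_t$ be a predictable minimizer of $H^u[M+Y^+](t,x_0)$. The original and truncated data agree at $x_0$. So \eqref{key} gives $\alpha^+\ge H^{u_t}[\varphi^+]$ at every $x$, for the truncated data. Also $\varphi^+(s')=\phi(s')$. By \eqref{IW} and \eqref{lin}, the truncated problem started from $(s,x_0)$ satisfies $G^u_{s,s'}[\phi(s',X_{s'})]\le\varphi^+(s,x_0)$. Lemma~\ref{soft} now gives
\begin{equation}\label{up}
\phi(s,x_0)\le M_s(x_0)+Y^+_s+C_R\delta\Delta .
\end{equation}

\textbf{Step 3: The lower barrier.} By \eqref{key} we have $\alpha^-\le F[\varphi^-]$, and $\varphi^-(s')\le\bar w(s')$ by the definition of $\Theta$. To apply Lemma~\ref{weak} we need bounded characteristics.

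Truncate the initial value and the characteristics of the square integrable $\HH$-valued It\^o process $N=M+Y^-$, and then stop it when its norm becomes large. This gives bounded It\^o processes $N^j$, with bounded characteristics, that converge to $N$ in the norms defining square integrability. Each $\varphi^j=N^j-B$ is a test function and is bounded above. Let $\alpha^j$ be its drift, and put $r^j=\sup_x(\alpha^j-F[\varphi^j])^+$.

Adding an $\HH$-valued It\^o process $N'$ with integrands $(\beta',\gamma')$ to a field changes $F$ by at most $C_R(\|N'_{t-}\|+\|\beta'_t\|+\|\gamma'_t\|_{L^2(\nu;\HH)})$, uniformly in $x$. Taking $N'=N^j-N$ shows that $\int r^j\,dt\to0$ in $L^2$. Taking $N'=N^j$ shows that $|F[\varphi^j]|\le c_j+C_R\zeta$ for some constant $c_j$. Since $\alpha^j+(\eta/\Delta)\zeta$ is bounded and $\eta/\Delta\ge C_R$, each $r^j$ is bounded. Lemma~\ref{weak} therefore applies to $\varphi^j$, and letting $j\to\infty$ gives $\varphi^-(s)\le\bar w(s)$. In particular,
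\begin{equation}\label{low}
M_s(x_0)+Y^-_s\le\bar w(s,x_0).
\end{equation}

\textbf{Step 4: Conclusion.} By \eqref{up} and \eqref{low}, $(\phi-\bar w)(s,x_0)\le Y^+_s-Y^-_s+C_R\delta\Delta$. By \eqref{lin},
\[
Y^+_s-Y^-_s\le e^{L_y\Delta}\,\cE_s\Big[\Theta_{s'}+2\int_s^{s'}r_t\,dt\Big].
\]
This bound is nonnegative and does not depend on $x_0$. Take the supremum over a countable dense set of points $x_0$.
\end{proof}

\subsection{Uniqueness}

\begin{theorem}\label{thm:comp}
Let Assumption~\ref{ass} hold and let $L\ge0$. Every $L$-supersolution $w\in\cC$ of \eqref{HJB} satisfies $w\ge V$, and every $L$-subsolution $w\in\cC$ satisfies $w\le V$, a.s.\ on $[0,T]\times\R^n$. Consequently \eqref{HJB} has at most one $L$-solution in $\cC$. For $L\ge L_0$ it has exactly one, namely $V$.
\end{theorem}

\begin{proof}
\textbf{Supersolutions.} Fix $t<T$ and divide $[t,T]$ into equal intervals of length $\Delta\le\eta/C_*$. Iterating Lemma~\ref{step} and using the tower property gives
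\[
\Theta_t\le e^{L_yT}\Big(C_R\delta T+\cE_t\Big[\Theta_T+2\int_t^Tr\Big]\Big),
\]
where $r$ is defined on each interval as in that lemma. By \eqref{phi} and $w(T,\cdot)\ge h$, we have $\Theta_T\le C_R\delta$. There are at most $T/\Delta$ intervals, so \eqref{bdg} yields
\[
\Big\|\int_t^Tr\Big\|_{L^2}\le C_*\eta+\frac{C_*}\eta\Big(\Delta+\sup_{|s-s'|\le\Delta}\|\phi(s')-\phi(s)\|^2_{L^4(\Omega;\HH)}\Big).
\]
Let $\Delta\to0$, using \eqref{cont}, and then let $\eta\to0$. We obtain $\Theta_t\le C_R\delta$. By \eqref{close} and \eqref{phi},
\[
V(t,x)\le w(t,x)+\psi_R(t,x)+C_R\delta+C(\delta+1/R)\jb x^{2p}.
\]
Letting $\delta\to0$ and then $R\to\infty$ gives $V(t,x)\le w(t,x)$ a.s. Path regularity makes the null set independent of $(t,x)$.

\textbf{Subsolutions.} Let $w\in\cC$ be an $L$-subsolution, and fix a control $u$. Consider the problem with a one-point control set, with dynamics $b,\sigma,g$ evaluated at $u_t$, and with costs
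\[
f'(t,x,y,z,k)=-f(t,x,u_t,-y,-z,-k),\qquad h'=-h .
\]
It satisfies Assumption~\ref{ass}, and its value is $-J(t,x;u)$. Its operator is $F'[\varphi]=-H^{u_t}[-\varphi]\le-F[-\varphi]$, so $-w$ is an $L$-supersolution of its equation. The first part gives $w(t,x)\le J(t,x;u)$. Taking the essential infimum over $u$ yields $w\le V$.

The last assertion follows from Theorem~\ref{thm:ex}.
\end{proof}

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold. Let $w$ have the path regularity required in $\cC$, and suppose only that $|w|\le\Lambda\jb x^p$ for a random variable $\Lambda\in L^p$. Suppose that $w$ is a $0$-solution when the exponent $p+2$ is allowed in Definition~\ref{test}. Then $w=V$.
\end{corollary}

\begin{proof}
It suffices to show that $w\in\cC$. Put $\varphi=-e^{\lambda(T-t)}(C\jb x^p+\eta\jb x^{p+2})$. By \eqref{pert}, there are $C$ and $\lambda$, independent of $\eta>0$, such that $\alpha\le F[\varphi]$ and $\varphi(T,\cdot)\le h$. The supremum $m_t=\sup_x(\varphi-w)(t,x)$ is attained in a ball that depends only on $\omega$ and $\eta$. Moreover $|m|\le C_\eta(1+\Lambda^{(p+2)/2})$, which is integrable because $p\ge2$.

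Repeat the proof of Lemma~\ref{weak} on $[0,T]$ with $r=0$, replacing $\bar w$, $\cE$ and $L^2$ by $w$, $\E$ and $L^1$. One adjustment keeps $\tilde\varphi$ a test function. Shrink $A$ so that $m_\tau$ and $|\xi|$ are at most some constant $c$ on it. Take $\tilde\varphi=\varphi+1_A(I-I_\tau-m_\tau)$, with $m^+$ capped at $c+1$ in $I$, and use \eqref{stop} only until $m$ first exceeds $c+1$ after $\tau$.

The conclusion is $m\le0$. Letting $\eta\to0$ gives $w\ge-Ce^{\lambda T}\jb x^p$. The change of sign in the proof of Theorem~\ref{thm:comp} gives the upper bound.
\end{proof}

\appendix
\section{Counterexamples to the Uncorrected Statements}\label{app}

In all three examples $n=d=1$, the functions $b,\sigma,g,h,l$ vanish, $L=0$ and $V=0$. The examples are valid whether or not test functions are constrained before the contact time. The uniqueness class of \cite[Theorem~5.14]{LM} consists of the adapted fields that are c\`adl\`ag for the norm $\sup_x|w|/\jb x^p$ and have $\sup_{t,x}|w|/\jb x^p\in L^p$. It contains the fields $w$ below.

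\begin{example}[Linear tangency]
Let $f=z$. Let $\theta$ be the exit time of $W$ from $(-1,1)$, capped at $T$. The bounded martingale $\varphi(t,x)=-W_{t\wedge\theta}$ belongs to $\cG^+_V(0,0;\Omega)$. But $\alpha-F[\varphi]=1_{\{t\le\theta\}}$, whose expectation tends to $1$ along every sequence $s_j\downarrow0$. So $V$ is not a $0$-subsolution, contrary to \cite[Theorem~5.7]{LM}.
\end{example}

\begin{example}[Predictable jumps]
Let $f=0$ and $w(t,x)=1_{\{t<T\}}$. If $\varphi\in\cG^\pm_w(\tau,\xi;A)$, then replacing $\hat\tau$ by $\hat\tau\wedge\frac{\tau+T}2$ shows that $\varphi-1\in\cG^\pm_V(\tau,\xi;A)$. By Theorem~\ref{thm:ex}, $V$ is a $0$-solution. Since $F$ ignores additive constants, $w$ is a second one.
\end{example}

\begin{example}[Random growth bounds]
Let $f=0$, and let $\nu$ be the standard Gaussian measure on $E=\R$. Put
\[
N_t=\int_0^t\!\!\int_Ee\,\mu(ds,de),\qquad w(t,x)=(T-t)N_t\,x|x|^{p-1}.
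\]
This field is quasi-left-continuous and vanishes at $T$. Suppose that $|\varphi|\le C\jb x^p$ and that $\hat\tau>\tau$ on $A$. Jumps into the region $(T-t)|N_t|>C+1$ have positive intensity at every $t<T$. So, on a subset of $A$ of positive probability, one occurs in $(\tau,\hat\tau]$. At the first such jump, $\varphi-w$ is unbounded above and below in $x$. Hence all the sets $\cG^\pm_w$ are empty, and $w\ne V$ is a $0$-solution.
\end{example}

\end{document}
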